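# EXACT ASYMPTOTIC ERROR OF THE POINTWISE RESIDUAL METHOD FOR A CLASS OF FIRST-KIND INTEGRAL EQUATIONS WITH SHAPE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the asymptotic error of the pointwise residual method, with exact constants, for a class of analytic kernels. The class contains the Laplace and Gauss kernels, the Cauchy kernel on disjoint intervals, and $1/(1+(x-s)^2)$ on concentric intervals. Solutions are sought among nonnegative functions whose $k$th derivative has a given sign. The exact solution $u$ is positive inside the interval, $u^{(k)}$ is continuous and has no zeros, and the error of the right-hand side is at most a fixed fraction of the tolerance $\delta$.

At each interior point, the extreme errors over the feasible set are given by a Bernoulli polynomial and an explicit resolution length. When the named kernels are known exactly (with Laplace data taken away from the origin), the solutions of the linear programming problem themselves reach these errors. Away from the end points they are splines with asymptotically equidistant neighbouring knots, apart from a vanishing proportion. For a model problem of Ivanitskiy, Ejov and Vasilyev, with exact kernel and undiscretized unknown, the $L_1$ error is asymptotic to $3.50\ldots/\ln^2(1/\delta)$.

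2020 *Mathematics subject classification*: 65R30, 90C05, 41A44.

*Keywords and phrases*: ill-posed problems, approximate data, pointwise residual method, monotone and convex solutions, exact constants.

## 1. Introduction

The pointwise residual method replaces an unstable linear programming (LP) problem by one auxiliary LP problem, in which each constraint is relaxed according to the errors of its own coefficients. Ivanitskiy, Ejov and Vasilyev [4] proved that data errors of size $\delta$ then cause an error $O(\delta)$ in the solution. The constant comes from Hoffman's lemma [2], and they ask how large it is.

Their second model problem shows why this matters. It is a discretized Fredholm equation with kernel $1/(1+(x-s)^2)$ and a concave solution. Five additional digits in the data reduce the reported error only from $14.6$ to $0.53$. We determine the law that replaces the linear estimate for the underlying integral equation.

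Solving first-kind equations on sets of monotone or convex functions is a classical part of regularization theory [12]. Convergence is known on these sets, and error bounds can be computed numerically by LP [13]. Rates for residual methods with pointwise operator errors have been obtained under source conditions [1]. For severely ill-posed problems there are logarithmic stability estimates, such as [11], and general instability theorems [5]. Widom [14] found the exponential decay rate of the eigenvalues of analytic convolution operators on a single interval. To our knowledge, earlier work gives neither the leading term of the error under shape constraints nor the asymptotic form of the LP solution.

In this paper we obtain both, under the assumptions listed in the abstract and made precise in Section 2. The kernel and the tolerance define a resolution length $h(s)$. At an interior point $s$, the errors of the feasible functions fill asymptotically the interval

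$$|u'(s)|\,h(s)\,[-\tfrac12,\tfrac12]\quad\text{(monotone class)},\qquad |u''(s)|\,h(s)^2\,[-\tfrac1{24},\tfrac1{12}]\quad\text{(concave class)}.$$

Theorem 3.3 proves this for every order $k$ and describes all possible local shapes of the error. Theorem 4.1 shows that, for exactly known kernels of convolution or Laplace type in our class, the method selects an extremal shape. Theorem 5.1 computes $h$, including the case of two concentric intervals of different lengths. Section 6 applies the results to the model problem of [4].

Several ideas are borrowed. The extremal problem on the line was solved by Hörmander [3]; see [8] for the dual problem. For finitely many exact power moments, the corresponding theory consists of the Chebyshev–Markov inequalities [6] and the equal local spacing of Gaussian nodes [7]. That theory uses Chebyshev systems, whereas the kernel of [4] is not totally positive. Counting atoms through the zeros of an analytic dual function was used by Polyanskiy and Wu [10] to bound the order of their number in mixture models.

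## 2. Pointwise residual method

Let $I$ and $J$ be compact intervals. Consider the equation

$$(Ku)(x)=\int_I K(x,s)u(s)\,ds=f(x),\qquad x\in J. \tag{2.1}$$

We write $\|\cdot\|$ for the maximum norm and $\langle v,g\rangle=\int vg$. An *inner interval* is a compact interval in the interior of $I$. The Chebyshev polynomials are denoted by $T_m$.

**DEFINITION 2.1.** A real kernel is *graded* if

$$K(x,s)=\sum_{l,m\ge0} b_lA_{lm}a_m\,\tilde e_l(x)e_m(s),\qquad e_m=w\,T_m(\tau),\quad \tilde e_l=\tilde w\,T_l(\tilde\tau),$$

where the following conditions hold.

1. The maps $\tau:I\to[-1,1]$ and $\tilde\tau:J\to[-1,1]$ are analytic diffeomorphisms, and $w,\tilde w$ are real analytic functions without zeros.
2. The numbers $a_m,b_m$ are positive, $a_mb_m\ge e^{-C(1+m^2)}$, and $a_{m+j}\le Cq^ja_m$, $b_{m+j}\le Cq^jb_m$ for some $0<q<1$.
3. We have $|A_{lm}|\le e^{o(l+m)}$. The sections $A_p=(A_{lm})_{l,m<p}$ are invertible for large $p$, and the operator norm of $A_p^{-1}$ is at most $e^{o(p)}$.

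In Sections 2–4 the kernel is graded. Let $n=n(\delta)$ be the least index with $a_nb_n\le\delta$. Put

$$\theta=\arccos\tau,\qquad h(s)=\frac{2\pi}{n|\theta'(s)|},\qquad\text{so that}\quad\int_I\frac{ds}{h(s)}=\frac n2. \tag{2.2}$$

All limits are taken as $\delta\to0$, so $n\to\infty$. Positive constants $C,c$ do not depend on $\delta$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

Fix $k\ge1$ and $\varsigma=\pm1$. Let $\mathcal C$ be the cone of nonnegative integrable functions $v$ for which $\nu=\varsigma v^{(k)}$ is a nonnegative measure inside $I$. One may also allow $v$ to have point masses at the ends of $I$; the proofs are the same. For $k=1$, $v(s)$ means any value between the one-sided limits. We assume that

$$u\in C^k(I),\qquad u>0\ \text{inside }I,\qquad \rho:=\varsigma u^{(k)}>0\ \text{on }I. \tag{2.3}$$

Instead of $K$ and $f$ we know continuous functions satisfying

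$$|\widetilde K-K|\le\Delta\le\delta,\qquad |\widetilde f-f|\le\vartheta\delta, \tag{2.4}$$

with a fixed $\vartheta<1$. Let $J_\delta$ be $J$, or a finite subset that comes within $o(n^{-2})$ of every point of $J$. Fix $R>\|u\|_1$. Applied directly to (2.1), the pointwise relaxation of [4] gives the set

$$U(\delta)=\{v\in\mathcal C:\ \|v\|_1\le R,\ \ |\widetilde Kv-\widetilde f|\le\Delta\|v\|_1+\delta\ \text{ on }J_\delta\}$$

and the LP problem

$$\|v\|_1\to\inf,\qquad v\in U(\delta). \tag{2.5}$$

By compactness, the infimum is attained in the concave class, and in every class if end masses are allowed. By (2.4),

$$v\in\mathcal C,\quad\|v\|_1\le R,\quad\|K(v-u)\|\le(1-\vartheta)\delta\quad\Longrightarrow\quad v\in U(\delta). \tag{2.6}$$

The next three lemmas show that the data determine about $n$ moments $\langle v,e_m\rangle$, and no more.

**LEMMA 2.2.** *Let $|\mu_m|\le C(1+m)^2$, $r_l=b_l\sum_mA_{lm}a_m\mu_m$ and $r=\sum_l r_l\tilde e_l$. For large $p$ the following hold.*

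(a) *If $\|r\|\le Ca_pb_p$, then $|\mu_m|\le e^{o(p)}q^{p-m}$ for $m<p$.*

(b) *If $\|r\|\le\eta$ and $\eta\ge a_pb_p$, then $|r_l|\le\eta\,e^{o(l)}q^{l-p}$ for $l\ge p$.*

*The same is true with the roles of $I$ and $J$ exchanged.*

PROOF. The formula for Chebyshev coefficients gives $|r_l|\le C\|r\|$. For $l<p$,

$$\sum_{m<p}A_{lm}a_m\mu_m=\frac{r_l}{b_l}-\sum_{m\ge p}A_{lm}a_m\mu_m .$$

Put $X=\|r\|/b_p+a_p$. The right side has modulus at most $e^{o(p)}X$. Inverting $A_p$ gives $a_m|\mu_m|\le e^{o(p)}X$ for $m<p$, which proves (a). Substituting this in the definition of $r_l$ gives $|r_l|\le b_le^{o(l)}X$ for $l\ge p$, which proves (b). Definition 2.1 is symmetric in $I$ and $J$. □

**LEMMA 2.3.** *Let $0<\varepsilon<1$. For small $\delta$ and all $v\in U(\delta)$,*

$$\|K(v-u)\|\le C\delta,\qquad |\langle v-u,e_m\rangle|\le e^{-cn}\quad(m\le(1-\varepsilon)n).$$

PROOF. Take $\mu_m=\langle v-u,e_m\rangle$, so that $r=K(v-u)$. On $J_\delta$ we have $|r|\le2(R+1)\delta$.

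Suppose that $\|r\|\ge\delta$. By Lemma 2.2(b) with $p=n$, truncating the series of $r$ at $l=2n$ changes it by $o(\|r\|)$. By Markov's inequality, the derivative of the truncation is $O(n^2\|r\|)$. Hence $\|r\|\le(1+o(1))\max_{J_\delta}|r|$.

In all cases, therefore, $\|r\|\le C\delta\le Ca_{n-1}b_{n-1}$. Now apply Lemma 2.2(a). □

**LEMMA 2.4.** *Let $0<\varepsilon<1$. For small $\delta$ there is a linear map $\mathcal T$ on $L_1(I)$ such that $\mathcal Tg-g$ is analytic on $I$ and*

$$\|K\mathcal Tg\|\le e^{-cn}\delta\|g\|_1,\qquad
\|\mathcal Tg-g\|_{C^k}\le n^{C_0}\max_{m\le(1+\varepsilon)n}|\langle g,e_m\rangle|+e^{-cn}\|g\|_1 .$$

PROOF. Let $p=\lceil(1+\varepsilon)n\rceil$ and $\mu_m=\langle g,e_m\rangle$. Put $\mu'_m=\mu_m$ for $m\ge p$ and $\mu'_m=0$ for $n\le m<p$. Determine $\mu'_m$ for $m<n$ from the equations

$$\sum_mA_{lm}a_m\mu'_m=0,\qquad l<n.$$

For $m<n$ this gives $a_m|\mu'_m|\le e^{o(n)}a_p\|g\|_1$, so $|\mu'_m|\le e^{-cn}\|g\|_1$. The function $r$ associated with $\mu'$ has no terms with $l<n$. Therefore

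$$\|r\|\le e^{o(n)}b_na_p\|g\|_1\le e^{-cn}\delta\|g\|_1.$$

Let $Q$ be the polynomial of degree less than $n^3$ with $\int_{-1}^1QT_m=\mu'_m-\mu_m$ for all $m<n^3$. Define

$$\mathcal Tg=g+|\tau'|\,Q(\tau)/w .$$

Expanding one factor of $Q^2$ in Chebyshev polynomials gives $\int Q^2\le2n^3\|Q\|\max|\mu'_m-\mu_m|$. Also $\|Q\|^2\le Cn^6\int Q^2$. These bounds and Markov's inequality prove the second estimate.

The moments of $\mathcal Tg$ equal $\mu'_m$ for $m<n^3$, and the remaining ones differ from $\mu'_m$ by at most $n^C\|g\|_1$. Thus $\|K\mathcal Tg-r\|\le e^{-cn^3}\|g\|_1$. Since $\delta\ge e^{-C(1+n^2)}$, the first estimate follows. □

## 3. Estimation of the speed of convergence

For $v\in U(\delta)$ and an interior point $s$, define the *profile*

$$\psi_{v,s}(t)=\frac{(v-u)(s+th)}{u^{(k)}(s)\,h^k},\qquad h=h(s),$$

and extend it by zero. The *spectrum* of a function is the support of its Fourier transform $\int\phi(t)e^{-i\xi t}dt$. Let $\mathcal S_0$ consist of the Schwartz functions with compact spectrum in $(-2\pi,2\pi)$.

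Let $\mathcal H_k$ be the set of bounded real functions $\psi$ on the line that have no spectrum in $(-2\pi,2\pi)$ and satisfy $\psi^{(k)}\ge-1$ as distributions. If $B_k$ is the Bernoulli polynomial and $\{t\}$ is the fractional part, then

$$\beta_k(t)=-B_k(\{t\})/k!$$

belongs to $\mathcal H_k$. Indeed, $\beta_k^{(k)}+1$ consists of unit masses at the integers.

We use the following theorem of Hörmander [3]. Let $\psi\in\mathcal H_k$ be smooth, with $\psi^{(k)}\le M$ and $M>0$. Consider the 1-periodic function of mean zero whose $k$th derivative is $M$ on an interval of length $1/(M+1)$ and $-1$ on the rest of the period. Then the values of $\psi$ lie between the minimum and maximum of this function.

The comparison function is an average of translates of $\beta_k$. Mollifying $\psi$, we therefore obtain

$$\inf\beta_k\le\psi\le\sup\beta_k\quad\text{almost everywhere, for all }\psi\in\mathcal H_k. \tag{3.1}$$

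**LEMMA 3.1.** *Let $\phi$ be a Schwartz function with compact spectrum, let $g$ be smooth inside $I$, let $I'$ be an inner interval, and let $\varepsilon>0$. If $\chi$ is smooth and supported sufficiently near $0$, then for every $j$*

$$\int\phi\Big(\frac{s'-s}{h(s)}\Big)\chi(s'-s)g(s')\cos m\theta(s')\,ds'=O((n+m)^{-j}).$$

*This holds uniformly for $s\in I'$ and for those $m\ge0$ for which both points $\pm2\pi m/n$ are at distance at least $\varepsilon$ from the spectrum of $\phi$.*

PROOF. Write $\phi$ as a Fourier integral. For $\xi$ in its spectrum, $|\xi\pm2\pi m/n|\ge c(1+m/n)$. By (2.2), the phases $\xi s'/h(s)\pm m\theta(s')$ have derivatives of modulus at least $c(n+m)$ at $s'=s$, and hence on a fixed neighbourhood of $s$. Their higher derivatives are $O(m)$. Integrate by parts $j$ times. □

**LEMMA 3.2.** *On each inner interval $I'$ we have $|v-u|\le Cn^{-k}$ for all $v\in U(\delta)$. Every sequence of profiles with $s\in I'$ and $\delta\to0$ has a subsequence that converges locally in $L_1$ to an element of $\mathcal H_k$. The $k$th derivatives converge vaguely as measures. For $k\ge2$ the profiles converge locally uniformly.*

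PROOF. We first show that, uniformly for $s\in I'$,

$$\int\psi_{v,s}\,\phi\quad\text{is negligible for each }\phi\in\mathcal S_0. \tag{3.2}$$

Since $\|v-u\|_1\le2R$, inserting a cutoff $\chi$ equal to $1$ near $0$ has a negligible effect. Expand $\phi((s'-s)/h)\chi(s'-s)$ in the functions $e_m(s')$. The coefficients are bounded. For small $\varepsilon$, Lemma 3.1 shows that those with $m\ge(1-\varepsilon)n$ are $O((n+m)^{-j})$ for every $j$. Lemma 2.3 handles the other terms. This proves (3.2).

Choose a real $\phi\in\mathcal S_0$ whose Fourier transform is $1$ near $0$, and let $\mathbf d$ be the unit mass at $0$. All moments of $\mathbf d-\phi$ vanish. Hence $(-1)^kE^{(k)}=\mathbf d-\phi$ has a bounded solution $E$ that is smooth away from $0$ and decreases rapidly with all its derivatives.

Take $F_0\in\mathcal S_0$ with $F_0\ge0$ everywhere and $F_0\ge1$ on $[0,1]$. Put

$$F(t)=\sum_{j\in\mathbb Z}F_0(t-j)\sup_{[j,j+1]}|E| .$$

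Then $F\in\mathcal S_0$ and $F\pm E\ge0$. Moreover, $(-1)^k(F\pm E)^{(k)}$ differs from $\pm\mathbf d$ by an element of $\mathcal S_0$.

Let $s$ be a continuity point of $v$. Test the inequality $\psi_{v,s}^{(k)}\ge-C$ against $(F\pm E)(t)\chi(th)$, with $0\le\chi\le1$, and integrate by parts. Terms containing derivatives of $\chi$ are negligible, so (3.2) gives $\pm\psi_{v,s}(0)\ge-C$. One-sided limits cover the other points. This proves the first assertion.

Apply that assertion on a slightly larger interval. The profiles are then uniformly bounded for $|t|\le cn$. On bounded sets they satisfy $\psi^{(k)}\ge-1-o(1)$, so their $k$th derivatives are locally bounded measures. This gives the stated compactness. By (3.2), the limits have no spectrum in $(-2\pi,2\pi)$. □

**THEOREM 3.3.** *Let $K$ be graded, let (2.3) and (2.4) hold, and let $s$ be an interior point of $I$. The local $L_1$ limits of the profiles $\psi_{v,s}$, with $v\in U(\delta)$ and $\delta\to0$, are exactly the elements of $\mathcal H_k$. Moreover,*

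$$\sup_{v\in U(\delta)}\frac{v(s)-u(s)}{u^{(k)}(s)h(s)^k}\to\sup\beta_k,\qquad
\inf_{v\in U(\delta)}\frac{v(s)-u(s)}{u^{(k)}(s)h(s)^k}\to\inf\beta_k. \tag{3.3}$$

PROOF. By Lemma 3.2, all limits lie in $\mathcal H_k$. By (3.1), every limit point of $\psi_{v,s}(0)$ lies in $[\inf\beta_k,\sup\beta_k]$. For $k=1$ we also use here that $\psi_{v,s}(t)+Ct$ is increasing.

For the converse, first let $\psi$ be a real Schwartz function with compact spectrum in $\{|\xi|\ge2\pi(1+2\varepsilon)\}$ and with $\inf\psi^{(k)}>-1$. Take a cutoff $0\le\chi\le1$ with small support, equal to $1$ near $0$, and put

$$g_0(s')=u^{(k)}(s)\,h^k\,\psi((s'-s)/h)\,\chi(s'-s).$$

By Lemmas 3.1 and 2.4, $\mathcal Tg_0-g_0$ is negligible in $C^k(I)$.

We next adjust the behaviour at the end points. For an end point $s_*$ and $0\le i<k$, put

$$\zeta(s')=\frac{(s'-s_*)^i}{i!}\,\chi\big(n^{C_0+1}(s'-s_*)\big).$$

The $C^k$ norm of $\zeta$ grows polynomially in $n$, while $\|\mathcal T\zeta-\zeta\|_{C^k}=O(1/n)$. Thus the end-point derivatives of orders below $k$ of the $2k$ functions $\mathcal T\zeta$ form a matrix that tends to the identity.

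Subtracting from $\mathcal Tg_0$ a combination of these functions with negligible coefficients, we obtain a function $g$ such that:

- its derivatives of orders below $k$ vanish at the end points;
- $g-g_0$ is negligible in $C^k(I)$;
- $\|Kg\|=o(\delta)$.

The same vanishing conditions can be imposed at finitely many further points different from $s$.

Let $v=u+g$. Uniformly on $I$,

$$\varsigma v^{(k)}(s')=\rho(s')+\rho(s)\,\psi^{(k)}((s'-s)/h)\,\chi(s'-s)+o(1).$$

This is positive for small $\delta$, because $\rho$ is continuous and positive, $\inf\psi^{(k)}>-1$, and $\psi^{(k)}$ vanishes at infinity.

Let $d$ be the distance to the ends of $I$. Taylor's formula and (2.3) give $u\ge cd^k$, whereas $|g|\le o(1)d^k$. So $v\ge0$, and $v\in U(\delta)$ by (2.6). The profile of $v$ tends to $\psi$ uniformly.

Now let $\psi\in\mathcal H_k$ be arbitrary. Replace it by $(1-\varepsilon)(1+\varepsilon)^{-k}\psi((1+\varepsilon)t)$. Convolve with a nonnegative Schwartz approximate identity of compact spectrum. Then multiply by $\chi_1(\varepsilon't)$, where $\chi_1\in\mathcal S_0$, $0\le\chi_1\le\chi_1(0)=1$, and $\varepsilon'$ is sufficiently small.

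The resulting functions are of the type already treated. They approximate $\psi$ locally in $L_1$ and at its continuity points. A diagonal choice proves the first assertion, and taking translates of $\beta_k$ proves (3.3). □

The range of $\beta_1$ has end points $\pm1/2$, and the range of $\beta_2$ is $[-1/12,1/24]$. This gives the intervals stated in Section 1.

The functions constructed in the proof satisfy $|Kv-\widetilde f|\le\delta$, so any of them could be the exact solution. Hence no method that uses only the data, the tolerances and the class can guarantee an error asymptotically smaller than half the length of these intervals.

## 4. Structure of the approximate solution

We now determine which profile is selected by (2.5). Suppose that

$$\partial_sK=LK, \tag{4.1}$$

where $L$ is either $-\partial_x$ or multiplication by an analytic function without zeros on $J$. This holds for all convolution kernels, and for $e^{-xs}$ if $0\notin J$. The points of the support of $\nu=\varsigma v^{(k)}$ are called *knots*.

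**THEOREM 4.1.** *Let $K$ be graded and satisfy (4.1). Let (2.3) and (2.4) hold with $\Delta=0$, and let $v=v_\delta$ be any solutions of (2.5). On every inner interval $I'$ the following hold.*

(i) *For small $\delta$, $v$ is a spline of degree at most $k-1$ with $(1+o(1))\int_{I'}ds/h$ knots.*

(ii) *After $o(n)$ knots are discarded, $\psi_{v,s_\delta}\to\beta_k$ locally in $L_1$ for every choice of a remaining knot $s_\delta$.*

(iii) *For $1\le\kappa<\infty$,*

$$\int_{I'}|v-u|^\kappa\,ds\sim\int_0^1|\beta_k|^\kappa\,dt\ \int_{I'}|u^{(k)}|^\kappa h^{k\kappa}\,ds .$$

PROOF. *Step 1: knots are double zeros of a dual function.* The bound $\|v\|_1\le R$ is inactive, and $u$ satisfies the residual constraints strictly. By the Lagrange multiplier theorem, there is a signed measure $\lambda$ on $J_\delta$ such that $v$ minimizes $\langle\,\cdot\,,1+K^*\lambda\rangle$ over $\mathcal C$ and

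$$\langle\lambda,Kv-\widetilde f\rangle=\delta\|\lambda\|_1 .$$

Here $K^*\lambda(s)=\int K(x,s)\,d\lambda(x)$. Since $v\ne0$ for small $\delta$, we have $\lambda\ne0$. Put

$$\bar\lambda=\lambda/\|\lambda\|_1,\qquad g=(K^*\bar\lambda)',\qquad r=K(v-u).$$

By (2.4),

$$\langle\bar\lambda,r\rangle\ge(1-\vartheta)\delta. \tag{4.2}$$

Let $I''$ be an inner interval containing $I'$ in its interior. Choose $G$ with $\varsigma(-1)^kG^{(k)}=1+K^*\lambda$. By Lemma 3.2, $v\ge c$ on $I''$, and $\nu\to\rho\,ds$ vaguely inside $I$.

Take any measure $\nu'\ge0$ on $I''$ with the same power moments of orders below $k$ as $\nu|_{I''}$. The equation $\varsigma\phi^{(k)}=\nu'-\nu|_{I''}$ has a bounded solution supported in $I''$, and $v+t\phi\in\mathcal C$ for small $t>0$. Minimality and integration by parts give $\int G\,d\nu'\ge\int_{I''}G\,d\nu$.

The moment vector of $\nu|_{I''}$ tends to that of $\rho\,ds$, so it is interior to the moment cone. We may therefore apply the multiplier theorem again. After a polynomial of degree below $k$ is subtracted, $G$ is nonnegative on $I''$ and vanishes at the knots.

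These zeros are at least double in $I'$, and $G^{(k+1)}$ is a nonzero multiple of $g$. Rolle's theorem gives

$$2\,\#\{\text{knots in }I'\}\le\#\{\text{zeros of }g\text{ in }I'\}+k+1, \tag{4.3}$$

where zeros are counted with multiplicity.

*Step 2: the dual function is not too small.* Let $\mathcal E$ be the ellipse with foci $\pm1$ and sum of semiaxes $e^{\alpha_0}$. Choose $\alpha_0>0$ so small that $qe^{\alpha_0}<1$ and that $\tilde\tau^{-1}$ is analytic on the closed ellipse. We also require $\tilde w$, and the multiplier in (4.1) if there is one, to be analytic and zero-free there as functions of $\tilde\tau$.

Lemma 2.3 and Lemma 2.2(b) give $|r|\le\delta e^{\alpha_0n+o(n)}$ on $\mathcal E$. Solve $LY=r$, either by division or by integration from a point of $J$. Then $\|Y\|\le C\delta$, and $Y$ obeys the same bound as $r$ on $\mathcal E$. By Cauchy's estimate, the coefficients of $Y=\sum Y_l\tilde e_l$ satisfy

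$$|Y_l|\le C\delta,\qquad |Y_l|\le\delta e^{\alpha_0(n-l)+o(n)}. \tag{4.4}$$

Put $\lambda_l=\langle\bar\lambda,L\tilde e_l\rangle$, so that $|\lambda_l|\le C(1+l)^2$. By (4.1),

$$g=\sum_m a_m\Big(\sum_lA_{lm}b_l\lambda_l\Big)e_m .$$

Fix $\varepsilon>0$ and let $p=\lceil(1+2\varepsilon)n\rceil$. Suppose that $\|g\|\le a_pb_p$ along a sequence $\delta\to0$. The transposed Lemma 2.2(a) gives $|\lambda_l|\le e^{-cn}$ for $l\le(1+\varepsilon)n$. With (4.4), this yields $\langle\bar\lambda,r\rangle=\sum Y_l\lambda_l=o(\delta)$, contrary to (4.2).

Thus $\|g\|>a_pb_p$ for small $\delta$. In particular $g\not\equiv0$, and by (4.3) there are finitely many knots in $I'$.

Apply the transposed Lemma 2.2(b) with $\eta=\|g\|$. Since $\varepsilon$ is arbitrary, $g/w$, as a function of $\tau$, is bounded on $\mathcal E$ by $\|g/w\|e^{\alpha_0n+o(n)}$.

Let $\mathcal G$ be the Green function of $\mathcal E$. Let $\tau_j$ be the zeros of $g$ in $[-1,1]$, and let $\tau_*$ be a maximum point of $|g/w|$ on $[-1,1]$. The Poisson–Jensen inequality gives

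$$\frac1n\sum_j\mathcal G(\tau_*,\tau_j)\le\alpha_0+o(1). \tag{4.5}$$

*Step 3: a knot carries limited mass.* For $\psi\in\mathcal H_k$, the measure $\nu_\infty=\psi^{(k)}+1$ has uniformly bounded mass on unit intervals. It satisfies $\int\phi\,d\nu_\infty=\int\phi\,dt$ for all $\phi\in\mathcal S_0$. The function $(\sin\pi t/\pi t)^2$ is a pointwise limit of elements of $\mathcal S_0$ bounded by $C/(1+t^2)$. Hence

$$\int\Big(\frac{\sin\pi(t-t_0)}{\pi(t-t_0)}\Big)^2d\nu_\infty(t)=1\qquad\text{for every }t_0. \tag{4.6}$$

It follows that $\nu_\infty(\{0\})\le1$. If equality holds, then (4.6) with $t_0=0$ places the support in $\mathbb Z$. Taking $t_0\in\mathbb Z$ then shows that every integer has unit mass. In this case $\psi-\beta_k$ is a bounded polynomial without spectrum at $0$, so $\psi=\beta_k$.

For a knot $s$, put

$$m(s)=\frac{\nu(\{s\})}{\rho(s)h(s)} .$$

This is the mass of $\psi_{v,s}^{(k)}$ at $0$. By Lemma 3.2 and the preceding paragraph, $m(s)\le1+o(1)$ uniformly on $I'$. Moreover, $m(s_\delta)\to1$ implies $\psi_{v,s_\delta}\to\beta_k$.

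Let $d\omega=|\theta'|\,ds/\pi$. In the variable $\tau$ this is the arcsine distribution. Since $\nu\to\rho\,ds$,

$$\frac1n\sum_{\text{knots }s\in I'}m(s)=\int_{I'}\frac{d\nu}{n\rho h}\to\frac{\omega(I')}2. \tag{4.7}$$

Thus $I'$ contains at least $(1-o(1))\,n\omega(I')/2$ knots.

*Step 4: the two counts agree.* The function $\mathcal G$ is lower semicontinuous and bounded below by a positive constant on $[-1,1]^2$. By (4.5), the zero-counting measures of $g$, divided by $n$, have bounded mass. Take a subsequence on which they converge weakly to a measure $Z$ and $\tau_*\to\tau_\infty$.

Step 3 and (4.3) hold on every inner interval, so $Z\ge\omega$. The Green potential of $\omega$ in $\mathcal E$ is $\alpha_0-\ln|\tau+\sqrt{\tau^2-1}|$, which equals $\alpha_0$ on $[-1,1]$. By (4.5),

$$\int\mathcal G(\tau_\infty,\cdot)\,dZ\le\alpha_0=\int\mathcal G(\tau_\infty,\cdot)\,d\omega .$$

Therefore $Z=\omega$. Together with (4.3) and Step 3, this proves (i).

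By (i) and (4.7), the mean of $m(s)$ over the knots in $I'$ tends to $1$. Since $m(s)\le1+o(1)$, we have $m(s)\to1$ uniformly outside a set of $o(n)$ knots. Step 3 now gives (ii).

Each retained knot has $m(s)\to1$, and the limit measure consists of unit masses at the integers. So these knots are at least $(1-o(1))h$ apart. For fixed $\varepsilon$ and small $\delta$, the intervals of length $(1-\varepsilon)h$ centred at them are disjoint. By (i), they cover $I'$ except for a set of length $O(\varepsilon)$. Use (ii) on these intervals and the bound of Lemma 3.2 on the remainder. Letting $\varepsilon\to0$ proves (iii). □

**REMARK 4.2.** There is a version for nonnegativity alone. Let $\mathcal C$ consist of all nonnegative measures on $I$, let $u$ be continuous and positive on $I$, and take $k=0$, $\nu=v$, $\rho=u$. Applying (3.2) to $F_0$ bounds the rescaled measures on unit intervals, and this replaces Lemma 3.2. Lemma 2.3 gives $v\to u$ weakly, and in Step 1 we take $G=1+K^*\lambda$. The rest of the proof of (i) and (ii) is unchanged.

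Thus, on $I'$, the solution consists of $(1+o(1))\int_{I'}ds/h$ point masses. All but $o(n)$ of them have mass $\sim uh$ and spacing $\sim h$, however smooth $u$ may be.

## 5. Model kernels

Put $N=\ln(1/\delta)$. For $I=[-\ell_1,\ell_1]$ and $J=[-\ell_2,\ell_2]$, let $t_j=\tanh(\pi\ell_j/2)$. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind for the modulus $t_1t_2$ and its complement. Put $\gamma=\pi\mathsf K'/(2\mathsf K)$.

**THEOREM 5.1.** *The following kernels are graded.*

(a) *The kernels $1/(1+(x-s)^2)$ and $\operatorname{sech}(\pi(x-s)/2)$, for arbitrary $\ell_1,\ell_2>0$. For them $n\sim N/\gamma$ and*

$$h(s)\sim\frac{4\mathsf K'}{N}\,\frac{\sqrt{(t_1^2-t^2)(1-t_2^2t^2)}}{1-t^2},\qquad t=\tanh\frac{\pi s}2. \tag{5.1}$$

(b) *For $\ell_1=\ell_2$, every kernel $\mathcal K(x-s)$ whose Fourier transform is even, continuous and positive, with $\ln\widehat{\mathcal K}(\xi)\sim-|\xi|$ at infinity. Formula (5.1) again holds. Examples are $(1+(x-s)^2)^{-\mu}$ with $\mu>1/2$.*

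(c) *The kernel $1/(x-s)$ on disjoint intervals $I$ and $J$.*

(d) *The kernels $e^{-xs}$ and $e^{-(x-s)^2}$ on arbitrary $I=[s_-,s_+]$ and $J$. For them $n\sim N/\ln N$ and $h(s)=2\pi\sqrt{(s-s_-)(s_+-s)}/n$.*

PROOF. (a) *Coordinates.* The substitutions $t=\tanh(\pi s/2)$ and $\tilde t=\coth(\pi x/2)$ carry $I$ and $J$ onto the real slits $[-t_1,t_1]$ and $\{|\tilde t|\ge1/t_2\}$ of the Riemann sphere. With $w=\operatorname{sech}(\pi s/2)$ and $\tilde w=\operatorname{sech}(\pi x/2)$,

$$K_0(x,s):=\operatorname{sech}\frac{\pi(x-s)}2=w\tilde w\,\frac{\tilde t}{\tilde t-t}. \tag{5.2}$$

By the Schwarz–Christoffel formula [9],

$$\Phi(t)=\exp\Big(\frac{\pi}{2\mathsf K}\int_{t_1}^t\frac{dy}{\sqrt{(y^2-t_1^2)(1-t_2^2y^2)}}\Big)$$

maps the complement of the slits onto the annulus $1<|\Phi|<e^\gamma$.

Put $\alpha=\ln\Phi(1)\in(0,\gamma)$. The level set $\Gamma=\{|\Phi|=e^\alpha\}$ is an analytic Jordan curve. By symmetry it meets the real axis exactly at $\pm1$, and does so at right angles. Concentricity of the intervals is used here: the images of both ends of the real $s$-axis lie on one level curve. Define

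$$\tau=\tfrac12(\Phi+\Phi^{-1}),\quad\tilde\tau=\tfrac12(e^{-\gamma}\Phi+e^\gamma\Phi^{-1}),\quad a_m=e^{-\alpha m},\quad b_l=e^{-(\gamma-\alpha)l}.$$

By reflection, $\tau$ and $\tilde\tau$ map the interior and exterior of $\Gamma$ conformally onto ellipses with foci $\pm1$. These choices give $n\sim N/\gamma$, and differentiation gives (5.1). It remains to check condition 3 of Definition 2.1.

Let $z=e^{-\alpha}\Phi(t)$, with inverse $t(z)$. Put $\varphi_0=\tilde\varphi_0=1$ and

$$\varphi_m=2a_mT_m(\tau)=z^m+a_m^2z^{-m},\qquad\tilde\varphi_l=2b_lT_l(\tilde\tau)=z^{-l}+b_l^2z^l .$$

For a function analytic inside $\Gamma$, the coefficient of $\varphi_m$ is its Laurent coefficient of $z^m$. The corresponding statement holds outside $\Gamma$.

Let $B_{ml}$ be the coefficient of $\varphi_m(t)\tilde\varphi_l(\tilde t)$ in $K/(w\tilde w)$. Up to bounded invertible diagonal factors, $B$ is the transpose of $A$. It suffices to prove that

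$$B\text{ is bounded and injective on }\ell^2,\qquad B=S+\text{compact},\qquad\operatorname{Re}S\ge c>0. \tag{5.3}$$

Indeed, suppose that unit vectors $y_p$, supported on the first $p$ coordinates, satisfy $B_py_p\to0$ along a subsequence. Their weak limit points lie in the kernel of $B$, so $y_p\to0$ weakly. The compact part then tends to zero on them, which contradicts $\operatorname{Re}S\ge c$. So the inverses of large sections are uniformly bounded.

*The kernel $K_0$.* Identify $\ell^2$ with the Hardy space of the unit circle, and let $\Pi$ be the orthogonal projection onto it. Put

$$\sigma(z)=\frac{t(z)}{zt'(z)}=\frac{\pi}{2\mathsf K}\,(1-t_1^2/t^2)^{-1/2}(1-t_2^2t^2)^{-1/2}.$$

The two roots have arguments in $(-\pi/2,\pi/2)$ of opposite signs. Hence $\operatorname{Re}\sigma>0$. Also $\sigma(1)=\sigma(-1)>0$. The difference

$$\frac{t(\zeta)}{t(\zeta)-t(z)}-\sigma(z)\frac{\zeta}{\zeta-z}$$

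is analytic near $|z|=|\zeta|=1$. Therefore the matrix $B^0$ of $K_0$ equals $\Pi\sigma\Pi$ plus a compact operator.

Suppose that $B^0y=0$, and write $y(\zeta)=\sum y_l\zeta^l$. Then

$$\oint\frac{t(\zeta)}{t(\zeta)-t}\,y(\zeta)\frac{d\zeta}\zeta=0\qquad\text{for all }t\text{ inside }\Gamma .$$

Expansion at $t=0$ shows that $y(\zeta)\,d\zeta/\zeta$ annihilates all polynomials in $1/t(\zeta)$. By Runge's theorem it annihilates every $\tilde\varphi_l$, so $y=0$. This proves (5.3) for $K_0$.

*The kernel $1/(1+(x-s)^2)$.* Let $P(s)=2/(\pi(4+s^2))$, so that $\widehat P=e^{-2|\xi|}$. The identity

$$\pi e^{-|\xi|}=\frac\pi4\,(1+e^{-2|\xi|})\,\frac2{\cosh\xi}$$

gives $K=\frac\pi4(K_0+P*K_0)$, with convolution in $s$.

In the $s$-plane, the interior of $\Gamma$ corresponds to a domain $D$ that contains the real axis and lies in $|\operatorname{Im}s|<1$. Its boundary consists of two curves $\Gamma_\pm$. Parametrize either curve by arclength $\varrho$, from left to right. Since $s=\pi^{-1}\ln((1+t)/(1-t))$ and $\Gamma$ is analytic at $\pm1$, we have $s'(\varrho)\to1$, and $s(\varrho)-\varrho$ has finite limits, as $\varrho\to\pm\infty$.

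For $y\in\ell^2$, put $F_y=\sum y_m\varphi_m$ and $f_y=wF_y$. Since $dt=\frac\pi2w^2ds$, Hilbert's inequality gives $\|f_y\|_{L_2(\mathbb R)}\le C\|y\|_2$.

If $y$ is finitely supported, then $f_y$ decreases exponentially in $\overline D$. The function $P*f_y$ is analytic and bounded on $\overline D$. The poles of $P$ are $\pm2i$, so the path of integration can be moved to $\Gamma_\pm$. Thus the boundary values of $(P*f_y)/w$ are $\mathcal PF_y$, where

$$(\mathcal PF)(s)=\frac1{w(s)}\int_{\Gamma_\pm}P(s-s')\,w(s')F(s')\,ds',\qquad s\in\Gamma_\pm .$$

Regard $\mathcal P$ as an operator on $L_2$ of the unit circle. On each half of the circle apply the unitary substitution $F\mapsto F\,|dz/d\varrho|^{1/2}$. The function $W=w\,|dz/d\varrho|^{-1/2}$ is continuous and zero-free. It has nonzero limits at $\pm\infty$, because $|dz/d\varrho|=\frac\pi2|w|^2|dz/dt|$ and $\arg w$ has limits. The kernel of $\mathcal P\sigma$ becomes

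$$W(\varrho)^{-1}\,P\big(s(\varrho)-s(\varrho')\big)\,W(\varrho')\,s'(\varrho')\,\sigma(z(\varrho')).$$

This kernel is bounded by $C/(1+|\varrho-\varrho'|^2)$, so $\mathcal P$ is bounded. Its difference from $\sigma(1)P(\varrho-\varrho')$ tends to zero when $|\varrho|\to\infty$ with $\varrho-\varrho'$ bounded. By Schur's test, the difference operator is a norm limit of operators with bounded, compactly supported kernels, and so it is compact. Since $\widehat P\ge0$, the operator $\mathcal P\sigma$ is nonnegative up to a compact term.

Define $My=\Pi\mathcal PF_y$. Then $M-\Pi\mathcal P\Pi$ is compact. For finitely supported $y$, the function $(P*f_y)/w$ is $O(|1-z^2|^{-1/2})$, so its Laurent coefficients can be computed on the unit circle. Hence $P*f_y=f_{My}$. By continuity this holds on $\mathbb R$ for all $y\in\ell^2$.

It follows that $B=\frac\pi4(1+M)B^0$. The operator $1+M$ is injective because $1+\widehat P>0$. Finally, $(1-\Pi)\sigma\Pi$ is compact, since $\sigma$ is analytic on the circle. Therefore

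$$B=\tfrac\pi4\,\Pi(\sigma+\mathcal P\sigma)\Pi+\text{compact},$$

which proves (5.3).

(b) When $\ell_1=\ell_2$, the symmetry $t\mapsto1/t$ gives $a_m=b_m$ and $e_m=\tilde e_m$. Write $e^{i\xi s}=\sum\phi_m(\xi)a_me_m(s)$, where $|\phi_m|\le Ce^{\alpha m}$. For a real unit vector $y$ with $p$ coordinates,

$$\langle A_py,y\rangle=\frac1{2\pi}\int\widehat{\mathcal K}(\xi)\Big|\sum_{m<p}y_m\phi_m(\xi)\Big|^2d\xi .$$

For $K_0$, part (a) shows that this nonnegative form lies between two positive constants when $p$ is large. If $C_1$ is large, the range $|\xi|>C_1p$ contributes $o(1)$ for either kernel. On the remaining range, the ratio of the two Fourier transforms lies between $e^{-o(p)}$ and $e^{o(p)}$. So the eigenvalues of $A_p$ lie between such bounds, which gives condition 3.

(c) A real Möbius map carries $I$ and $J$ onto two slits of the form used in (a). It changes $1/(x-s)$ into (5.2), up to analytic zero-free factors in each variable. Definition 2.1 is invariant under these changes.

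(d) After affine changes of variables and removal of weights, both kernels become $e^{\varkappa xs}$ on $[-1,1]^2$ with $\varkappa>0$. Put $a_j=b_j=((\varkappa/4)^j/j!)^{1/2}$. Then

$$e^{\varkappa xs}=\sum_j a_j(2x)^j\,a_j(2s)^j .$$

Let $\Lambda$ be the triangular matrix that expresses the functions $a_j(2s)^j$ through $a_0$ and the functions $2a_mT_m(s)$, $m\ge1$. Its nonzero entries are

$$\Lambda_{j,j-2i}=\binom ji\frac{a_j}{a_{j-2i}}\le\frac{(\varkappa/2)^i}{i!},$$

where we used $j!\,(j-2i)!\le4^i((j-i)!)^2$.

The coefficient of $(2s)^{j-2i}$ in $2T_j(s)$ has modulus $\frac j{j-i}\binom{j-i}i\le2\binom ji$. Thus the entries of $\Lambda^{-1}$ obey twice the same bound. Both matrices are therefore bounded on $\ell^2$. Up to bounded invertible diagonal factors, $A=\Lambda^T\Lambda$, which is bounded and uniformly positive definite. Stirling's formula gives $n\sim N/\ln N$. □

## 6. Model problem

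We return to [4, Section 5], where

$$K(x,s)=\frac1{1+(x-s)^2},\qquad I=[-1,1],\qquad J=[-2,2],\qquad u(s)=1-s^2 .$$

As in that paper, we take for $\mathcal C$ the nonnegative concave functions that increase on $[-1,0]$ and decrease on $[0,1]$. Here $\mathsf K\approx2.3449$, $\mathsf K'\approx1.6424$ and $\gamma\approx1.1003$.

**THEOREM 6.1.** *Let (2.4) hold, and let $h$ be given by (5.1). For $0<|s|<1$,*

$$\sup_{v\in U(\delta)}(v-u)(s)\sim\frac{h(s)^2}6,\qquad\inf_{v\in U(\delta)}(v-u)(s)\sim-\frac{h(s)^2}{12}.$$

*If $\Delta=0$, every solution $v$ of (2.5) is, for small $\delta$, a polygonal function with $(1+o(1))N/(2\gamma)$ vertices, and*

$$\|v-u\|_1\sim\frac1{9\sqrt3}\int_{-1}^1h^2\,ds\sim\frac{3.50\ldots}{\ln^2(1/\delta)}. \tag{6.1}$$

PROOF. In the construction of Theorem 3.3, impose also $g'(0)=0$. The resulting concave function has its maximum at $0$, so it lies in the present class. This gives the first assertion.

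A nonzero element of $\mathcal C$ is positive on $(-1,1)$. Step 1 of Theorem 4.1 therefore applies, for the same $\delta$, on arbitrarily large compact subintervals of $(-1,0)$ and $(0,1)$. Perturbations supported there do not move the maximum. So (4.3) holds on all of $(-1,1)$, and on its subintervals, with a larger additive constant.

The remaining steps are unchanged. They give the number of vertices. Since $|u''|=2$ and $\int_0^1|\beta_2|=1/(18\sqrt3)$, they also give the first relation in (6.1) on inner intervals.

It remains to treat the ends. Let $e=v-u$, so that $e(\pm1)\ge0$. Suppose that $e$ has a negative minimum $-\eta$ at $s_0$. This point is interior, and a supporting line of $v$ at $s_0$ gives

$$e(s)\le-\eta+(s-s_0)^2 .$$

Take an odd $j\sim n/8$, and put $Q=w\,(T_j(y/2)/y)^4$ with $y=\tau(s)-\tau(s_0)$. Then $0\le Q\le C\min(j^4,y^{-4})$, and $Q\ge cj^4$ for $|y|\le1/j$. Consequently

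$$\int Q\ge cj^3,\qquad\int Q\,(s-s_0)^2\le Cj .$$

By Lemma 2.3, $\langle e,Q\rangle$ is negligible. Hence $\eta\le Cn^{-2}$.

For fixed $m$, the moment $\langle e,w\tau^{2m}\rangle$ is also negligible. Using $|e|=e+2\max(-e,0)$, we obtain

$$\int|e|\,w\tau^{2m}\le\frac{C}{mn^2}+o(n^{-2}),$$

with $C$ independent of $m$. So the set $|\tau|\ge1-1/m$ contributes at most $C/(mn^2)+o(n^{-2})$ to $\|e\|_1$. Letting $m\to\infty$ completes the proof. □

Each further decimal digit of the data thus adds, asymptotically, only $\ln10/(2\gamma)\approx1.05$ vertices to the solution.

The errors reported in [4, Table 4] are sums over a grid of step $0.05$, so they correspond to about $20\|v-u\|_1$. Table 1 compares them with (6.1). No parameter has been fitted.

TABLE 1. Reported errors and the asymptotic formula.

| $\delta$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|---|---|
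| Reported in [4] | 14.6 | 4.12 | 1.36 | 1.11 | 1.08 | 0.53 |
| $70/\ln^2(1/\delta)$ | 13.2 | 3.30 | 1.47 | 0.83 | 0.53 | 0.37 |

The two rows agree within a factor of $2.1$ over the whole range. The comparison is only indicative: the computation in [4] uses fixed grids, random error levels in the matrix and additional dual variables, which Theorem 6.1 does not cover.

## 7. Conclusion

For graded kernels and solutions satisfying (2.3), the accuracy of the pointwise residual method is governed by the resolution length (2.2). Theorem 3.3 gives the exact range of errors at each interior point. Theorem 4.1 shows that, for exact kernels satisfying (4.1), the solution of the LP problem oscillates across this whole range. For the equation considered in [4], the linear estimate of the finite problem is replaced by the logarithmic law (6.1).

Four questions remain open here: the behaviour at the end points in general, solutions whose $k$th derivative vanishes on part of the interval, the kernel $1/(1+(x-s)^2)$ on nonconcentric intervals, and the form of the LP solution when the kernel is perturbed.
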